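# Adaptive drifting games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund and Opper proposed the continuous limit of drifting games as a general method for making boosting algorithms adaptive. We determine what adaptivity costs. For every finite set of steps, every norm and every loss, we find the min-max loss, in the limit of small edges, of a booster that learns each edge only after choosing its weights. This loss solves a differential equation in which the adversary controls the diffusion matrix. Adaptivity is free for all norms and losses if and only if the convex hull of the steps is symmetric about the origin. For classification into $k$ classes it costs a factor of $k/2$, however the weak hypotheses are combined.

## 1 Introduction

The boost-by-majority algorithm [7] is optimal, but it must be told the *edge* of the weak hypotheses, that is, their advantage over random guessing. In [8], Freund removes this requirement by passing to continuous time. When the edges are small, the resulting algorithm, BrownBoost, does essentially as well as if it had known them in advance. Only the sum $\Gamma$ of the squared edges matters.

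In [9], Freund and Opper take the same limit in Schapire's drifting games [17], for step sets that form a simplex. They obtain a differential equation, and propose it as a way of making any boosting algorithm that comes from a drifting game adaptive. They do not prove a guarantee for the adaptive algorithm.

In this paper we find the best guarantee that exists. We solve the adaptive game in the limit of small edges, with a lower bound that holds for every rule of combining the weak hypotheses. The solution gives the *price of adaptivity*, the factor by which $\Gamma$ must grow when the edges are not known.

- The price is 1 for all norms and losses exactly when the convex hull of the steps is symmetric about the origin. Among the step sets of [9] this leaves only the binary one.
- For $k$ classes the optimal adaptive error lies between $\Phi(-\sqrt\Gamma)$ and $6\Phi(-\sqrt{\Gamma-1})$, for every $k$. Here $\Phi$ is the normal distribution function. With a known edge the error is at most $(k-1)\Phi(-\sqrt{k\Gamma/2})$. The price tends to $k/2$ as the target error tends to zero.
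- For a regular simplex and the Euclidean norm, adaptivity is free for all losses exactly when the number of steps is even.
- For the plurality loss with the Euclidean norm and three or more classes, no adaptive voting algorithm attains the value given by the equation of [9] when $\Gamma$ is large.

All of these statements concern small edges with the number of labels fixed, and we give no rate of convergence. Our optimal booster builds a branching program. For boosters that must output a vote we prove a separation but do not find the exact value. The lower bounds use edges that vary from round to round, so they do not apply to a single unknown constant edge.

The paper is organized as follows. Section 2 defines the game and explains where the difficulty lies. Section 3 states the differential equation and the main theorem. Sections 4 and 5 construct the strategies of the two players, and Section 6 shows that they meet. Sections 7 to 9 derive the consequences listed above.

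## 2 Background

### 2.1 The game

We keep the names used in [9]: the booster is the *shepherd*, the examples are *sheep*, and the weak learner is the *adversary*. A game is given by:

- A finite set $B\subset\mathbb R^d$ of steps, whose convex hull $P$ has the origin in its interior.
- A compact convex set $K\subset\mathbb R^d$ with the origin in its interior. We call $\|w\|=\max_{b\in K}w\cdot b$ the norm, although we do not require it to be symmetric. Euclidean length is written $|w|$.
- Labels $y=1,\dots,k$, a finite set of predictions $a$, and a loss $\ell(a,y)\in[0,1]$.
- A duration $\Gamma>0$ and a small parameter $\rho>0$.

The flock is infinitely divisible: it is a probability space without atoms. Each sheep has a label, and $\pi$ is the distribution of the labels. A round has three parts.

1. The shepherd chooses an integrable weight vector $w\in\mathbb R^d$ as a function of the sheep.
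2. The adversary chooses a step $h\in B$ as a measurable function of the sheep. Its edge is $\mathbf E[w\cdot h]/\mathbf E\|w\|$, taken to be infinite if $w=0$ almost everywhere. In the **known-edge game** the edge must be at least $\rho$. In the **adaptive game** it need only be positive.
3. A clock advances by $\gamma^2$, where $\gamma$ is the smaller of the edge and $\rho$.

When the clock reaches $\Gamma$, the shepherd assigns a prediction to each sequence of steps and suffers the average loss of the flock. A play that never ends costs her nothing. We write $L^\rho_{\rm kn}(\Gamma,\pi)$ and $L^\rho_{\rm ad}(\Gamma,\pi)$ for the infimum of the losses that she can guarantee.

In [9, 17] the prediction depends only on the sum of the steps. By allowing any function of the steps we obtain lower bounds for all algorithms. In particular, if an algorithm has loss at most $f(\sum\text{edge}^2)$ with $f$ non-increasing, then $f(\Gamma)\ge L^\rho_{\rm ad}(\Gamma,\pi)$.

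A *cell* is a measurable set of sheep. It is described by the vector $\mu\in\mathbb R_+^k$ of the masses of its labels. The best single prediction on the cell has loss
$$U(\mu)=\min_a\sum_y\mu_y\,\ell(a,y).$$
Functions on the simplex $\Delta$ of label distributions are always extended to $\mathbb R^k_+$ by $f(c\pi)=cf(\pi)$. If $f$ is concave, splitting a cell cannot increase the sum of $f$ over the cells.

### 2.2 Why is adaptivity interesting?

The edges delivered by a weak learner change from round to round and cannot be foreseen. AdaBoost [10] has error at most $e^{-\Gamma/2}$ whichever edges occur. The algorithms that solve drifting games exactly are tuned to a single edge.

Beyond two classes, optimality and adaptivity have been obtained separately. Mukherjee and Schapire [16] solve the multiclass voting game for a known edge. They also give a different algorithm, AdaBoost.MM, which is adaptive and has error at most $(k-1)e^{-\Gamma/2}$. The same division appears in online multiclass boosting [12]. Luo and Schapire [14] and Wang and Kohn [20] give general methods for designing potentials in one-dimensional games. We know of no earlier lower bound that separates adaptive boosters from boosters that know the edge.

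### 2.3 Why is the continuous limit not enough?

Following [9], call $B$ *normal* if it consists of $d+1$ vectors that span $\mathbb R^d$ and sum to zero. A step of size $\gamma$ changes a smooth potential $\phi$ by about
$$\gamma\,\nabla\phi\cdot z+\tfrac12\gamma^2\,z^\top\nabla^2\phi\,z .$$
On a normal set every function is affine, so the second term is its average plus a linear term $\gamma^2c\cdot z$. The optimal weights of [9, Theorem 1] are therefore proportional to $\nabla\phi+\gamma c$.

The correction $\gamma c$ disappears in the limit. But it is of the same order as the edge, and it is what holds the adversary to the uniform distribution on $B$. An adaptive shepherd cannot apply it, because she does not know $\gamma$. For $B=\{-1,1\}$ we have $c=0$, which is why BrownBoost does not meet the problem.

### 2.4 Sources of the methods

Concave potentials summed over cells, with weights balanced inside each cell, come from Kearns and Mansour [13] and Mansour and McAllester [15]. The use of the concave envelope goes back to Aumann and Maschler [1], and differential equations with a convexity constraint were studied by Cardaliaguet [3]. The optimization over covariances below is a problem of optimal design in the sense of Elfving [6]. Section 4 uses Perron's method in a form close to that of Sîrbu [19], and Section 5 uses the consistency argument of Barles and Souganidis [2].

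## 3 The game for small edges

For a distribution $r$ on $B$, let $m_r$ be its mean and $C_r$ its covariance matrix. Define
$$\mathcal R_{\rm kn}=\{r: m_r=0\},\qquad \mathcal R_{\rm ad}=\{\text{all distributions on }B\}.$$
We omit the subscripts in statements that hold for both games. Each $\mathcal R$ contains distributions of full support, and for these $C_r$ is invertible. For a positive semidefinite $d\times d$ matrix $A$, put
$$F(A)=\inf\{\operatorname{tr}(AC_r^{-1}):\ r\in\mathcal R\text{ of full support}\}.$$

For $b=(b_1,\dots,b_k)\in K^k$, let $V=V(\pi,b)$ be the $k\times d$ matrix with rows $\pi_y(b_y-\bar b)$, where $\bar b=\sum_y\pi_yb_y$. Its columns are tangent to the smallest face of $\Delta$ that contains $\pi$. For a positive semidefinite form $Q$ on that tangent space, put
$$I(\pi,Q)=\max_{b\in K^k}F(V^\top QV).$$
We write $Q(x)$ for $x^\top Qx$. With $t$ denoting the remaining time, our equation is
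$$\frac{\partial u}{\partial t}+\frac12\,I(\pi,-\nabla^2u)=0,\qquad u(0,\pi)=U(\pi). \tag{1}$$

We read it in the viscosity sense, one face of $\Delta$ at a time, with $\Delta$ itself counted as a face. A *test function* $\psi$ is twice continuously differentiable and touches the given function locally, at a point with $t>0$ in the relative interior of the face.

- A **supersolution** is a continuous function $v\ge0$ on $[0,\infty)\times\Delta$, concave in $\pi$, such that on every face each test function from below makes the left side of (1) non-negative. Concavity of $v$ ensures that $\nabla^2\psi\preceq0$.
- A **subsolution on a face** is a bounded upper semicontinuous function such that each test function from above with $\nabla^2\psi\prec0$ makes the left side of (1) non-positive.

Since $I$ is monotone in $Q$, a concave function that satisfies either inequality classically also satisfies it in this sense.

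**Theorem 1** *In each of the two games, $L^\rho(\Gamma,\pi)\to u(\Gamma,\pi)$ as $\rho\to0$, where $u$ is the smallest supersolution with $u(0,\cdot)\ge U$. It is the only supersolution with initial values $U$ that is also a subsolution on every face.*

Before giving the proof we describe what the theorem says about the players. A sheep with label $y$ performs a Brownian motion whose drift $b_y\in K$ is chosen by the shepherd and whose diffusion matrix $C_r$ is chosen by the adversary. The posterior distribution of the label then diffuses with matrix $VC_r^{-1}V^\top$.

If $B$ is normal and the edge is known, $r$ must be uniform, and $C_r$ is the constant diffusion matrix of [9]. In the adaptive game the constraint $m_r=0$ is lost. The adversary can then concentrate his noise on the steps that matter for the sheep in question.

We need three facts about $F$. For a linear map $Y$ from $\mathbb R^d$ to a Euclidean space, let $M(Y)=\max_{r\in\mathcal R}\operatorname{tr}(YC_rY^\top)$.

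**Lemma 1**

*(a) For each $\theta>0$ there is $c_\theta$ such that $F(A+s\,\mathrm{Id})\le(1+\theta)F(A)+c_\theta s$ for all $A\succeq0$ and $s\ge0$. In particular, $F$ and $I$ are continuous.*

*(b) $F(X^\top X)=\sup_Y\,[\,2\operatorname{tr}(Y^\top X)-M(Y)\,]$.*

*(c) For each $Y$ there are $m,c\in\mathbb R^d$ such that $|Y(z-m)|^2+2c\cdot z\le M(Y)$ for all $z\in B$. In the adaptive game one can take $c=0$.*

**Proof:** Fix $r_1\in\mathcal R$ of full support. The map $r\mapsto C_r$ is concave in the matrix order. Hence $r'=(r+\theta r_1)/(1+\theta)$ has full support and satisfies $(1+\theta)C_{r'}\succeq C_r+\theta C_{r_1}$. This gives the inequality in (a), and continuity follows because $F$ is monotone.

For (b), let $G(r)=\sup_Y[2\operatorname{tr}(Y^\top X)-\operatorname{tr}(YC_rY^\top)]$. For $r$ of full support, $G(r)=\operatorname{tr}(X^\top XC_r^{-1})$. For every $r$ we have $G(r')\le(1+\theta)G(r)$. Thus $F(X^\top X)=\inf_{\mathcal R}G$. The bracket is continuous, concave in $Y$ and convex in $r$, and $\mathcal R$ is compact and convex. These are the hypotheses of the minimax theorem [18], so the infimum and supremum can be exchanged.

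For (c) in the adaptive game, write $\operatorname{tr}(YC_rY^\top)=\min_{m\in P}\mathbf E_r|Y(z-m)|^2$ and apply the minimax theorem again. In the known-edge game take $m=0$. Then $M(Y)$ is the value of a linear program with the constraint $m_r=0$, and $2c$ is its dual multiplier. ■

## 4 The strategy of the shepherd

Call $\gamma$ *possible* if $\gamma=\rho$ in the known-edge game, and if $0<\gamma\le\rho$ in the adaptive game.

A **potential** is a bounded Lipschitz function $\phi$ on $[0,\infty)\times\Delta$, concave in $\pi$, with $\phi(0,\cdot)\ge U$ and with the following property. For all sufficiently small $\rho$, and for every $t>0$ and $\mu$, there are vectors $w_1,\dots,w_k$ such that
$$\sum_{z\in B}\Big[\phi(t-\gamma^2,\mu^z)+\gamma\sum_y\mu^z_y\,w_y\cdot z\Big]\ \le\ \phi(t,\mu)+\gamma^2\sum_y\mu_y\|w_y\| \tag{2}$$
for every possible $\gamma$ and every decomposition $\mu=\sum_z\mu^z$ in $\mathbb R_+^k$. Negative times are read as zero. Note that the weights do not depend on $\gamma$.

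The function $U$ is a potential, with zero weights. The minimum of two potentials is a potential, since at each point one can use the weights of the smaller one. Let $\bar u$ be the infimum of all potentials. It is upper semicontinuous and concave in $\pi$, and it satisfies $\bar u\le U$ and $\bar u(0,\cdot)=U$.

**Lemma 2** $\limsup_{\rho\to0}L^\rho(\Gamma,\pi)\le\bar u(\Gamma,\pi)$.

**Proof:** Fix a potential $\phi$. The shepherd groups the sheep into cells according to their past steps. In each cell she gives the sheep of label $y$ the weight $w_y$ from (2), with $t$ the remaining time.

The adversary's move satisfies $\mathbf E[w\cdot h]\ge\gamma\,\mathbf E\|w\|$. Summing (2) over the cells shows that the total potential does not increase. It starts at $\phi(\Gamma,\pi)$. At the end it is at least the sum of $U$ over the cells, which is her loss. ■

Because $\phi$ is Lipschitz, after round $j$ she may merge all cells whose label distributions lie in the same box of side $\varepsilon/j^2$, at a total cost of $O(\varepsilon)$. For fixed $k$ the final rule is then a branching program of size polynomial in the number of rounds.

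**Lemma 3** *$\bar u$ is a subsolution on the face $\Delta$.*

**Proof:** Suppose not. Then at some interior point $(t_0,\pi_0)$ there is a test function from above with time derivative $a$ and Hessian $-Q\prec0$ such that
$$a+\tfrac12I(\pi_0,Q)>0. \tag{3}$$
We construct a potential that is smaller than $\bar u$ at this point.

*A concave majorant.* Decrease $Q$ slightly, keeping (3), and write $x=\pi-\pi_0$. There are an affine function $\Lambda$, a large constant $A$ and a small $\delta>0$ such that
$$\bar u(t,\pi)\le\Lambda(\pi)-\tfrac12Q(x)+\tau(t),\qquad \tau(t)=a(t-t_0)+A(t-t_0)^2,$$
for $|t-t_0|\le\delta$ and $Q(x)\le\delta^2$, with equality exactly at $(t_0,\pi_0)$.

Let $\chi(s)=s^2/2$ for $s\le\delta/2$, and $\chi(s)=\delta s/2-\delta^2/8$ for larger $s$. Define
$$g(\pi)=\Lambda(\pi)-\chi\big(\sqrt{Q(x)}\big),\qquad \psi(t,\pi)=g(\pi)+\tau(t).$$
The function $g$ is concave everywhere, and quadratic with Hessian $-Q$ near $\pi_0$.

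Where $Q(x)\ge\delta^2$, concavity of $\bar u$ along rays from $\pi_0$ gives $\bar u(t_0,\pi)\le\Lambda(\pi)-\frac\delta2\sqrt{Q(x)}<g(\pi)$. By upper semicontinuity and compactness, there is a closed time interval $J\subset(0,\infty)$, with $t_0$ in its interior, such that $\bar u<\psi$ on all of $J\times\Delta$ except at $(t_0,\pi_0)$.

*The weights.* Let $b$ attain the maximum in $I(\pi_0,Q)$. Apply Lemma 1(b) to $X=Q^{1/2}V(\pi_0,b)$. By (3) there is a map $Y$ into the tangent space such that, with $W=Q^{1/2}Y$,
$$a+\operatorname{tr}\big(W^\top V(\pi_0,b)\big)-\tfrac12M(Y)>0. \tag{4}$$
Take $m$ and $c$ from Lemma 1(c). With $W_y$ denoting the rows of $W$, use at the point $\pi$ the weights
$$w_y=W_y-\sum_j\pi_jW_j+\rho c.$$
We claim that $\psi$ satisfies (2) at all $(t,\pi)$ in a small open neighborhood $N\subset J\times\Delta$ of $(t_0,\pi_0)$, once $\rho$ is small.

Write $\mu^z=\lambda_z(\pi+x_z)$ with $\pi+x_z\in\Delta$, so that $\sum\lambda_z=1$ and $\sum\lambda_zx_z=0$. The function
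$$\xi\mapsto g(\pi+\xi)-\nabla g(\pi)\cdot\xi+\gamma\,\xi^\top W(z-m)$$
is concave. It is stationary at $\xi=\gamma Q^{-1/2}Y(z-m)$, where $g$ is still quadratic. Its maximum is therefore $g(\pi)+\frac12\gamma^2|Y(z-m)|^2$.

Evaluate this function at $x_z$ and average with the weights $\lambda_z$. We have
$$\sum_y(\pi+x_z)_y\,w_y\cdot z=x_z^\top Wz+\rho\,c\cdot z,$$
and $\gamma\rho c=\gamma^2c$ in both games. So the left side of (2) is at most
$$\tau(t-\gamma^2)+g(\pi)+\tfrac12\gamma^2M(Y).$$
Since $\|w_y\|\ge w_y\cdot b_y$, the right side of (2) is at least
$$\tau(t)+g(\pi)+\gamma^2\big[\operatorname{tr}\big(W^\top V(\pi,b)\big)+\rho\,c\cdot\bar b\,\big].$$
The claim now follows from (4) by continuity.

*A smaller potential.* On the compact set $(J\times\Delta)\setminus N$ we have $\bar u<\psi$. Potentials are continuous and closed under minima. Hence there are a potential $\phi$ and $\eta>0$ with $\phi<\psi-\eta$ on this set, which contains both ends of the time interval.

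Let $\phi'=\min(\phi,\psi-\eta)$ for $t\in J$, and $\phi'=\phi$ otherwise. This function is bounded, Lipschitz and concave in $\pi$. At points where $\phi'=\phi$ it inherits (2) from $\phi$. The other points lie in $N$. If we take $N$ away from the ends of $J$, then $t-\gamma^2\in J$ there, and $\phi'$ inherits (2) from $\psi-\eta$.

Thus $\phi'$ is a potential with $\phi'(t_0,\pi_0)\le\bar u(t_0,\pi_0)-\eta$, a contradiction. ■

## 5 The strategy of the adversary

The adversary would like to use a distribution $r$ whose mean is not zero. The shepherd can forbid this only with weights that penalize that mean. But then a distribution with the opposite mean has a positive edge while revealing nothing about the labels. In the adaptive game the adversary can use it to run down the clock.

To make this precise we use a theorem of Dvoretzky, Wald and Wolfowitz [5]. On a space without atoms, for any measurable randomized choice $p(z\,|\,\cdot)$ from a finite set and any finitely many integrable functions $f$, there is a deterministic choice $h$ with $\mathbf E[f\,\mathbf 1_{h=z}]=\mathbf E[f\,p(z\,|\,\cdot)]$ for all these $f$ and all $z$. We may therefore describe the adversary's moves by probabilities.

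**Lemma 4** *Every sequence $\rho\to0$ has a subsequence along which $\liminf L^\rho(\Gamma,\pi)\ge v(\Gamma,\pi)$ for all $\Gamma$ and $\pi$, where $v$ is a supersolution with $v(0,\cdot)=U$.*

**Proof:** For $r$ of full support and $b\in K$, let
$$p^{r,b}(z)=r(z)\big(1+\rho\,b^\top C_r^{-1}(z-m_r)\big).$$
These numbers sum to one, have mean $m_r+\rho b$, and are affine in $b$.

Fix a dense sequence $r_1,r_2,\dots$ of full-support members of $\mathcal R$. Let $\mathcal R^\rho$ consist of those $r_j$, $j\le1/\rho$, for which $p^{r_j,b}\ge0$ for all $b\in K$. Each $r_j$ belongs to $\mathcal R^\rho$ for small $\rho$. Define
$$\mathcal Sf(\mu)=\min_{b\in K^k}\ \max_{r\in\mathcal R^\rho}\ \sum_z f\big((\mu_y\,p^{r,b_y}(z))_y\big),\qquad f_0=U,\qquad f_{n}=\operatorname{cav}\mathcal Sf_{n-1}.$$
Here $\operatorname{cav}f(\mu)$ is the concave envelope, that is, the maximum of $\sum_jf(\mu^j)$ over finite decompositions $\mu=\sum_j\mu^j$.

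*Compactness.* Both operations take minima and maxima of functions $\mu\mapsto\sum_jf((\mu_yp_{yj})_y)$ over families of stochastic matrices $p$ that do not depend on $\mu$. So each $f_n$, like $U$, is non-negative and 1-Lipschitz in the $\ell_1$ norm. Concavity gives $f_{n+1}\le f_n$.

If $r=r_1$ is used throughout, the normalized vector $\mu$ moves as a martingale with increments $O(\rho)$, whatever the choices of $b$. Hence $f_{n+j}\ge f_n-O(\rho\sqrt j)$. By the Arzelà–Ascoli theorem, $f_{\lfloor t/\rho^2\rfloor}(\pi)$ converges locally uniformly along a subsequence. The limit $v(t,\pi)$ is continuous, non-negative and concave in $\pi$, and $v(0,\cdot)=U$.

*The limit is a supersolution.* Let $\psi$ touch $v$ from below on some face. We may assume that the contact is strict. Let $(n,\pi)$ minimize $f_n(\pi)-\psi(n\rho^2,\pi)$ near the contact point, and put $t=n\rho^2$. These minimizers converge to the contact point.

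For given $r$ and $b$, let $\lambda_z$ be the probability of step $z$ and $\pi^z$ the label distribution given that step. Since $f_n\ge\mathcal Sf_{n-1}$, for each fixed $j$ and small $\rho$,
$$\psi(t,\pi)\ \ge\ \min_b\ \max_{r\in\{r_1,\dots,r_j\}}\ \sum_z\lambda_z\,\psi(t-\rho^2,\pi^z).$$
We have $\lambda_z(\pi^z-\pi)=\rho\,r(z)VC_r^{-1}(z-m_r)$ and $\lambda_z=r(z)+O(\rho)$. The increment $\pi^z-\pi$ thus has mean zero and covariance $\rho^2VC_r^{-1}V^\top+O(\rho^3)$.

Expand to second order, divide by $\rho^2$, and let $\rho\to0$. With $Q=-\nabla^2\psi$, we get at the contact point
$$\frac{\partial\psi}{\partial t}+\frac12\max_b\min_{i\le j}\operatorname{tr}\big(V^\top QVC_{r_i}^{-1}\big)\ge0.$$
As $j\to\infty$ the inner minimum decreases to $F(V^\top QV)$, uniformly in $b$ by Dini's theorem. This is the required inequality.

*The strategy.* The adversary keeps a counter $n$, initially $n_0=\lceil\Gamma/(\rho-\rho^2)^2\rceil$. He also keeps a partition into cells on which all past steps are constant. He ensures that the sum of $f_n$ over the cells never decreases.

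On receiving $w$, he first refines the cells so that this sum equals the sum of $\mathcal Sf_{n-1}$ over the new cells. He chooses measurably, for each sheep, a vector $b\in K$ with $w\cdot b=\|w\|$. In each cell he lets $b_y$ be the average of $b$ over the sheep of label $y$. He then selects for that cell the $r$ that attains the maximum in the definition of $\mathcal Sf_{n-1}$ for these $b_y$. There are two cases.

- If $\mathbf E[w\cdot m_r]\ge-\rho^2\,\mathbf E\|w\|$, he moves each sheep according to $p^{r,b}$ and lowers the counter by one. The edge is at least $\rho-\rho^2$. By the choice of $r$, the sum does not decrease.
- Otherwise he uses the constant $\alpha$ for which $-P\subset\alpha P$. He moves all sheep of a cell according to one distribution on $B$ with mean $-m_r/\alpha$, and keeps the counter. The edge is at least $\rho^2/\alpha$. Each cell splits into parts with the same label distribution. Since $f_n\ge\mathcal Sf_{n-1}$, the sum again does not decrease.

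In the known-edge game $m_r=0$, so only the first case occurs and the edge is at least $\rho$.

In both games the play ends, and the first case occurs at most $n_0$ times. The shepherd's prediction is constant on each final cell. Her loss is therefore at least the sum of $U$ over the cells. Since $U\ge f_n$, it is at least $f_{n_0}(\pi)$, which tends to $v(\Gamma,\pi)$. ■

## 6 The continuum limit

It remains to show that the two strategies meet.

**Lemma 5** *Let $u$ be a subsolution on a face and let $v$ be a supersolution. If $u\le v$ at $t=0$ and on the relative boundary of the face, then $u\le v$ on the face.*

**Proof:** Suppose not. Choose $\lambda>0$ so that $\max(u-v-\lambda t)=3\eta>0$. Put
$$\tilde u=u+\eta|\pi|^2-\lambda t,\qquad \tilde v(t,\pi)=v\big(t/(1+\theta),\pi\big).$$
Choose $t_1$ so that $\tilde u<0$ for $t\ge t_1$, and then $\theta>0$ so that $|\tilde v-v|<\eta$ for $t\le t_1$. The maximum of $\tilde u-\tilde v$ exceeds $2\eta$. Its values at $t=0$, at $t=t_1$ and on the boundary of the face are less than $2\eta$. So all its maximizers are interior.

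Now maximize $\tilde u(p)-\tilde v(p')-|p-p'|^2/(2\varepsilon)$ over $p=(t,\pi)$ and $p'=(t',\pi')$ with $t,t'\le t_1$. We use two standard facts [4, Lemma 3.1 and Theorem 3.2].

- As $\varepsilon\to0$, we have $|p-p'|^2/\varepsilon\to0$, and $p,p'$ approach the set of maximizers of $\tilde u-\tilde v$.
- There are quadratic forms $X,Y$ with
$$X(\xi)-Y(\xi')\le\frac3\varepsilon|\xi-\xi'|^2\quad\text{for all }\xi,\xi'. \tag{5}$$
The pair $((p-p')/\varepsilon,X)$ is a limit of first and second derivatives of test functions touching $\tilde u$ from above at points tending to $p$. The same holds for $((p-p')/\varepsilon,Y)$ and $\tilde v$, from below at $p'$.

Restrict $X$ and $Y$ to the directions of the face, and let $a=(t-t')/\varepsilon$. Concavity of $v$ and (5) give $X\preceq Y\preceq0$. The Hessian that corresponds to $u$ is $X-2\eta\,\mathrm{Id}$, which is negative definite. As $I$ is continuous and monotone,
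$$a+\lambda+\tfrac12I(\pi,-X)\le0,\qquad (1+\theta)a+\tfrac12I(\pi',-Y)\ge0. \tag{6}$$

For any $b$, write $V=V(\pi,b)$ and $V'=V(\pi',b)$. These depend on $\pi$ in a Lipschitz way, uniformly in $b$. So (5) gives
$$V'^\top(-Y)V'\preceq V^\top(-X)V+O\big(|\pi-\pi'|^2/\varepsilon\big)\,\mathrm{Id}.$$
By Lemma 1(a), $I(\pi',-Y)\le(1+\theta)I(\pi,-X)+o(1)$. With (6) this gives $(1+\theta)\lambda\le o(1)$, a contradiction. ■

**Proof of Theorem 1:** Let $v$ be a supersolution with $v(0,\cdot)\ge U$. We show that $\bar u\le v$ by induction on $k$.

Let $\phi$ be a potential for the game without label $y$, and let $\mu_{-y}$ denote $\mu$ with coordinate $y$ deleted. Then $\phi(t,\mu_{-y})+\mu_y$ is a potential for the whole game, with $w_y=0$. By the induction hypothesis, $\bar u\le v$ on the boundary of $\Delta$. For $k=1$ the boundary is empty. Lemmas 3 and 5 now give $\bar u\le v$.

Apply this to the function $v$ of Lemma 4. Along the subsequence given there, Lemma 2 yields
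$$v\le\liminf L^\rho\le\limsup L^\rho\le\bar u\le v.$$
Since the original sequence was arbitrary, $L^\rho$ converges to $u=\bar u$, and this function is the smallest supersolution.

Its restriction to a face is the limit for the game with fewer labels. By Lemma 3 it is therefore a subsolution on every face. Uniqueness follows from Lemma 5 by induction on the dimension of the face. ■

We denote the two limits by $u_{\rm kn}$ and $u_{\rm ad}$.

## 7 When is adaptivity free?

### 7.1 Explicit solutions for two labels

For $k=2$ the rows of $V$ are $\pm\pi_1\pi_2(b_1-b_2)$. In terms of the homogeneous extension, (1) becomes the Black–Scholes equation
$$\frac{\partial u}{\partial t}=\frac{\sigma^2}2\,\mu_1^2\frac{\partial^2u}{\partial\mu_1^2}=\frac{\sigma^2}2\,\mu_2^2\frac{\partial^2u}{\partial\mu_2^2},\qquad \sigma^2=\max_{\beta\in K-K}F(\beta\beta^\top).$$
With $G$ a standard normal variable,
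$$u(t,\mu)=\mathbf E\,U\big(\mu_1e^{\sigma\sqrt t\,G-\sigma^2t/2},\ \mu_2\big) \tag{7}$$
is a concave classical solution. By Theorem 1 it is the value of the game. For the 0–1 loss and equally likely labels it equals $\Phi(-\sigma\sqrt t/2)$. The price of adaptivity for two labels is thus exactly $\sigma^2_{\rm kn}/\sigma^2_{\rm ad}$.

### 7.2 Normal sets

Let $B$ be normal, with $q=d+1$ steps. After a linear change of coordinates, applied also to $K$, we may take
$$z_j=\sqrt q\,(e_j-\mathbf 1/q)\quad\text{in the hyperplane }\mathbf 1^\perp\subset\mathbb R^q. \tag{8}$$
This is a regular set in the sense of [9], and $\frac1q\sum_jz_jz_j^\top=\mathrm{Id}$.

There is only one signed measure on $B$ with total mass zero and first moment $\beta$. It can be written both as $\beta\cdot z/q$ and as $r(z)\beta^\top C_r^{-1}(z-m_r)$. Squaring, dividing by $r(z)$ and summing gives $C_r^{-1}=q^{-2}\sum_zzz^\top/r(z)$. By the Cauchy–Schwarz inequality,
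$$F_{\rm kn}(A)=\frac1q\sum_zz^\top Az,\qquad F_{\rm ad}(A)=\Big(\frac1q\sum_z\sqrt{z^\top Az}\Big)^2. \tag{9}$$
So adaptivity replaces a root mean square by a mean.

The following table lists the resulting constants for the steps (8).

| Norm | $\sigma_{\rm kn}^2/4$ | $\sigma_{\rm ad}^2/4$ | Price for two labels |
|---|---|---|---|
| $\max_z w\cdot z$ | $q/2$ | $1$ | $q/2$ |
| Euclidean, $q$ even | $1$ | $1$ | $1$ |
| Euclidean, $q$ odd | $1$ | $1-q^{-2}$ | $q^2/(q^2-1)$ |

In the first row $K=P$, and by convexity the maximum is attained at $\beta=z_1-z_2$. For the other rows, maximize over sign vectors $\epsilon$ with average $\bar\epsilon$:
$$\max_{|\beta|=1}\frac1q\sum_j|\beta\cdot z_j|=\max_\epsilon\Big|\frac1q\sum_j\epsilon_jz_j\Big|=\max_\epsilon\sqrt{1-\bar\epsilon^{\,2}}.$$

### 7.3 General steps and losses

**Theorem 2** *Let $\alpha\ge1$ be the least number with $-P\subset\alpha P$.*

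*(a) For every norm and loss, $u_{\rm kn}(\Gamma,\pi)\le u_{\rm ad}(\Gamma,\pi)\le u_{\rm kn}(\Gamma/\alpha,\pi)$.*

*(b) If $B$ is normal, $\alpha$ can be replaced by $(d+1)/2$, and by no smaller number.*

*(c) The equality $u_{\rm ad}=u_{\rm kn}$ holds for all norms and losses if and only if $P=-P$.*

Thus the phenomenon behind BrownBoost extends to any number of labels and any loss when the weak hypotheses take values in $\{-1,1\}$, $\{-1,0,1\}$ or $\{-1,1\}^d$. For every normal set with $d\ge2$ there is a norm for which it fails.

**Proof:** Always $F_{\rm ad}\le F_{\rm kn}$, so $u_{\rm ad}$ is a supersolution of the known-edge equation. This gives $u_{\rm kn}\le u_{\rm ad}$. If $F_{\rm kn}\le\kappa F_{\rm ad}$, then $u_{\rm kn}(t/\kappa,\pi)$ is a supersolution of the adaptive equation, and so it bounds $u_{\rm ad}$.

For (a), draw $z$ from any $r$ of full support. With probability $1/(1+\alpha)$ output $z$. Otherwise output a random step with conditional mean $-z/\alpha$. The output has mean zero and full support. By Jensen's inequality its covariance is at least
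$$\Big(\frac1{1+\alpha}+\frac1{\alpha(1+\alpha)}\Big)\mathbf E_r[zz^\top]\succeq C_r/\alpha.$$
Hence $F_{\rm kn}\le\alpha F_{\rm ad}$.

For (b), put $a_z=\sqrt{z^\top Az}$. The steps sum to zero, so each $a_z$ is at most the sum of the others. Hence $(\sum a_z)^2\ge2\sum a_z^2$, and (9) gives $F_{\rm kn}\le\frac q2F_{\rm ad}$. The first row of the table shows that $q/2$ cannot be lowered.

For (c), if $P=-P$ then $\alpha=1$. For the converse, let $s(w)=\max_{r\in\mathcal R}\sqrt{w^\top C_rw}$. By Lemma 1(b), $\sqrt{F(\beta\beta^\top)}$ is the norm dual to $s$. Therefore
$$\sigma=\max_{w\ne0}\frac{\|w\|+\|{-w}\|}{s(w)}.$$
Let $H(w)=\max_zw\cdot z$, so that $w\cdot z$ lies between $-H(-w)$ and $H(w)$. Putting mass $1/2$ on each end maximizes the variance, so
$$s_{\rm ad}(w)=\tfrac12\big(H(w)+H(-w)\big).$$
Taking the expectation of $(H(w)-w\cdot z)(H(-w)+w\cdot z)\ge0$ under a distribution of mean zero gives
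$$s_{\rm kn}(w)\le\sqrt{H(w)H(-w)}.$$
If $P\ne-P$, then $H(w)\ne H(-w)$ for some $w$, and there $s_{\rm kn}(w)<s_{\rm ad}(w)$. For the norm $\|w\|=s_{\rm ad}(w)$ we get $\sigma_{\rm ad}=2<\sigma_{\rm kn}$. By (7) the two values differ for the 0–1 loss. ■

## 8 Classification into $k$ classes

Take $k$ labels, the 0–1 loss, the steps (8) with $q=k$, and the norm $\|w\|=\max_zw\cdot z$. Step $z_j$ is a vote for class $j$.

An edge of $\gamma$ then means doing as well as a guesser who picks the vote of largest weight with probability $\gamma$ and a uniformly random vote otherwise. When the correct class has the largest weight, this is the edge-over-random condition of [16] with the uniform baseline. On the weights of AdaBoost.MM it is the edge that appears in that algorithm's bound.

**Theorem 3** *In this game the adaptive equation is*
$$\frac{\partial u}{\partial t}=-\frac12\Big(\sum_{y=1}^k\mu_y\sqrt{-\partial^2u/\partial\mu_y^2}\Big)^2. \tag{10}$$
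*For equally likely labels, every $k\ge2$ and every $\Gamma\ge1$,*
$$\Phi\big(-\sqrt{k\Gamma/2}\big)\le u_{\rm kn}\le(k-1)\,\Phi\big(-\sqrt{k\Gamma/2}\big),$$
$$\Phi\big(-\sqrt\Gamma\big)\le u_{\rm ad}\le6\,\Phi\big(-\sqrt{\Gamma-1}\big).$$
*The upper bounds hold for every label distribution.*

The two bounds on $u_{\rm ad}$ differ by at most an absolute constant factor. For an adaptive booster, $k$ classes are therefore neither easier nor harder than two. The exponent $\Gamma/2$ of AdaBoost.MM cannot be improved by any adaptive algorithm, although a known edge gives the exponent $k\Gamma/4$. Its factor $k-1$, on the other hand, is not needed in this game.

**Proof:** Put $x_y=\pi_y(e_y-\pi)$. If $Q=-\nabla^2f$ on the simplex, then homogeneity gives $Q(x_y)=-\pi_y^2\,\partial^2f/\partial\mu_y^2$.

By (9), $F(V^\top QV)$ is convex in $b$. Its maximum over $K^k=P^k$ is thus attained at some $b_y=z_{j(y)}$. For such a choice,
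$$Vz_j=k\sum_{y:\,j(y)=j}x_y .$$
In the adaptive game the triangle inequality shows that $j(y)=y$ is optimal, which proves (10). In the known-edge game the same choice gives $I_{\rm kn}\ge k\sum_yQ(x_y)$.

*Lower bounds.* The uniform distribution is an average of distributions that are uniform on two labels. Both lower bounds follow from the concavity of $u$, from (7) and from the first row of the table.

*A sum over pairs.* Let $\beta(t,\mu_1,\mu_2)$ be the function (7) for the 0–1 loss with $\sigma^2=2k$, and let $v=\sum_{i<j}\beta(t,\mu_i,\mu_j)$. Then
$$v(0,\mu)=\sum_{i<j}\min(\mu_i,\mu_j)\ge U(\mu),\qquad \frac{\partial v}{\partial t}=\frac k2\sum_y\mu_y^2\frac{\partial^2v}{\partial\mu_y^2}.$$
So $v$ is a supersolution of the known-edge equation.

Write $s=\sigma\sqrt t$ and use $\min(a,b)=\sqrt{ab}\,e^{-|\ln(a/b)|/2}$. A shift of the normal variable gives
$$\beta=\sqrt{\mu_1\mu_2}\;e^{-s^2/8}\;\mathbf E\exp\big(-\tfrac12|sG+\ln(\mu_1/\mu_2)|\big).$$
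The expectation is a convolution of two even log-concave functions, so it is largest when $\mu_1=\mu_2$. Hence $\beta\le2\sqrt{\mu_1\mu_2}\,\Phi(-s/2)$.

Let $Z(\pi)=\sum_{i\ne j}\sqrt{\pi_i\pi_j}$, which is concave and at most $k-1$. With Theorem 2(b), we have shown that
$$u_{\rm kn}(t,\pi)\le Z(\pi)\,\Phi\big(-\sqrt{kt/2}\big),\qquad u_{\rm ad}(t,\pi)\le Z(\pi)\,\Phi\big(-\sqrt t\big). \tag{11}$$

*Removing the dependence on $k$.* We show that one unit of time brings $Z$ down to a constant. Let $R=\sum_y\sqrt{\pi_y}$, so that $R^2=Z+1$. Put $p_y=\sqrt{\pi_y}/R$ and $a_y=p_y(1-p_y)$. Differentiation gives
$$-\pi_y^2\,\frac{\partial^2Z}{\partial\mu_y^2}=\tfrac12R^2a_y.$$
We have $\sum a_y=1-R^{-2}$ and $\sum a_y^2\le\sum p_y^2=R^{-2}$. By Hölder's inequality,
$$\Big(\sum\sqrt{a_y}\Big)^2\ge\frac{(\sum a_y)^3}{\sum a_y^2}\ge R^2(1-R^{-2})^3\ge Z-2 .$$
Thus $\frac12I_{\rm ad}(\pi,-\nabla^2Z)\ge\frac14(Z+1)(Z-2)$ on every face.

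Now let $\theta=\max(1-t,0)$ and $v=\theta^2Z+6t$. With $x=\theta Z$,
$$\frac{\partial v}{\partial t}+\frac12I_{\rm ad}(\pi,-\nabla^2v)\ \ge\ 6-2x+\tfrac14(x^2-\theta x-2\theta^2)\ \ge\ \tfrac14x^2-\tfrac94x+\tfrac{11}2\ >\ 0.$$
So $v$ is a supersolution, and so is each positive multiple of it.

By (11), $u_{\rm ad}(\Gamma-1+t,\pi)\le\Phi(-\sqrt{\Gamma-1})\,v(t,\pi)$ at $t=0$. Lemma 5, applied to the faces in order of dimension, extends this to all $t$. At $t=1$ we have $v=6$. ■

## 9 Regular steps with the Euclidean norm

We finish with the setting in which [9] solves the equation numerically: the steps (8) and the Euclidean norm. Here the answer depends on how the weak hypotheses may be combined.

### 9.1 Arbitrary combining rules

**Theorem 4** *For $q$ regular steps and the Euclidean norm, $u_{\rm ad}=u_{\rm kn}$ for all label sets and losses if and only if $q$ is even.*

**Proof:** For odd $q$, see the table. Let $q=2n$. The case $n=1$ is covered by Theorem 2, so assume $n\ge2$.

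Applying one orthogonal map to all the $b_y$ conjugates $A=V^\top QV$ and leaves $F_{\rm kn}(A)=\operatorname{tr}A$ unchanged. By (9), $F_{\rm ad}(A)=F_{\rm kn}(A)$ when $z_j^\top Az_j$ does not depend on $j$. It therefore suffices to find a symmetric $q\times q$ matrix with constant diagonal that annihilates $\mathbf 1$ and has any prescribed $q-1$ eigenvalues on $\mathbf 1^\perp$.

We look for it in the form
$$\frac12\begin{pmatrix}E+O&E-O\\E-O&E+O\end{pmatrix},$$
whose eigenvalues are those of the $n\times n$ matrices $E$ and $O$. We need $E\mathbf 1=0$, and we need $E+O$ to have constant diagonal. Assign $n$ of the prescribed eigenvalues to $O$, including the largest and the smallest. Let $D$ be the difference between those two.

Let $E$ be diagonal in the real Fourier basis, with eigenvalue zero on $\mathbf 1$. Distribute the remaining $n-1$ eigenvalues in sorted order, so that the cosine and the sine of each frequency $1\le f<n/2$ receive neighboring values $\lambda_f$ and $\lambda_f'$. Then
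$$E_{jj}=\text{const}+\frac1n\sum_f(\lambda_f-\lambda_f')\cos(4\pi fj/n).$$
The deviations from the constant sum to zero and are at most $D/n$ in absolute value. So any $i$ of them have a sum of absolute value at most $\min(i,n-i)D/n$.

Let $o_1\ge\dots\ge o_n$ be the eigenvalues assigned to $O$, with average $\bar o$. Then
$$\sum_{j\le i}(o_j-\bar o)=\frac1n\sum_{j=1}^{n-1}\min(i,j)\,\big(n-\max(i,j)\big)\,(o_j-o_{j+1})\ \ge\ \min(i,n-i)\,D/n.$$
Thus $(o_j)$ majorizes the vector whose entries are $\bar o$ minus the deviations. By Horn's theorem [11], every vector majorized by $(o_j)$ is the diagonal of a real symmetric matrix with these eigenvalues. Take this matrix as $O$. ■

### 9.2 Voting

In the game of [9] the shepherd cannot reinterpret the steps, because each sheep ends at a position $\mathbf s=\sum_t\alpha_th_t$. We let her choose the real step sizes $\alpha_t$ in any way, even after the play has ended. Take $q=k$ and let $z_1$ be a vote for the correct class. A sheep is lost if $\mathbf s\cdot z_j\ge\mathbf s\cdot z_1$ for some $j\ne1$.

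With edge and step size both equal to $\rho$, the equation of [9] for this game is $\partial\phi/\partial t=\frac12\operatorname{tr}\nabla^2\phi-|\nabla\phi|$.

**Theorem 5** *Let $k\ge3$. In the limit $\rho\to0$, a voting shepherd who knows the edge loses a fraction at most $k^{72}e^{-0.47\,\Gamma}$ of the flock, and $\phi(\Gamma,0)$ obeys the same bound. Every adaptive voting shepherd can be made to lose a fraction at least $\Phi\big(-2\sqrt{(k-1)\Gamma}/k\big)$.*

The adaptive exponent is therefore at most $2(k-1)/k^2\le4/9<0.47$. So the value given by the equation of [9] is out of reach already for three classes, and the gap in the exponent grows at least linearly in $k$.

**Proof:** *Known edge.* The vectors $a_j=(z_1-z_j)/\sqrt{2k}$, for $j\ne1$, have unit length and mutual inner products $1/2$. Their convex combinations thus have length between $1/\sqrt2$ and $1$. Put
$$g(\mathbf s)=72\ln\sum_{j\ne1}e^{-a_j\cdot\mathbf s/60}.$$
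Then $g\ge0$ on lost sheep, $1.2/\sqrt2\le|\nabla g|\le1.2$, and $\operatorname{tr}\nabla^2g\le0.02$. Hence
$$\tfrac12|\nabla g|^2+\tfrac12\operatorname{tr}\nabla^2g-|\nabla g|\le-0.47.$$
So $e^{g-0.47t}$ is a classical supersolution of the equation of [9], and it bounds $\phi$.

In the discrete game, choose the weight $w$ so that $e^{g(\mathbf s+\rho z)}=A-w\cdot z$ for all $z\in B$, where $A$ is the average over $z$. After the round, the mean of $e^g$ over the flock is at most $\mathbf E[A-\rho|w|]$. The first three derivatives of $g$ are bounded, so uniformly in $\mathbf s$,
$$A-\rho|w|\le\big(1-0.47\rho^2+O(\rho^3)\big)\,e^{g(\mathbf s)}.$$
Iterating from $e^{g(0)}=(k-1)^{72}$ proves the first bound.

*Adaptive game.* Let $r$ be the mixture that draws uniformly from $B$ with probability $\rho\sqrt k$ and uniformly from $\{z_1,z_2\}$ otherwise. The adversary acts as in Section 5.

- If $\mathbf E[w]\cdot m_r\ge-\rho^2\,\mathbf E|w|$, he uses the probabilities $r(z)+\rho\,b\cdot z/k$, with $b=w/|w|$, or $b=0$ where $w=0$. The edge is at least $\rho-\rho^2$, so there are at most $n_0\sim\Gamma/\rho^2$ such rounds.
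- Otherwise he uses the probabilities $\frac1k+\frac1k\big(\frac1k-r(z)\big)$ for all sheep. Their mean is $-m_r/k$, so the edge is at least $\rho^2/k$.

For a random sheep, let $\xi_t$ be $1$ if $h_t=z_1$, $-1$ if $h_t=z_2$, and $0$ otherwise. The sheep is lost if $\sum_t\alpha_t\xi_t\le0$.

In rounds of the second kind, $\xi_t$ is symmetric and independent of the past steps. In rounds of the first kind, the conditional probabilities of $1$ and $-1$ are each within $\rho c$ of $r(z_1)$, where $c=\sqrt{k-1}/k$.

The $\alpha_t$ are the same for all sheep. So $\sum\alpha_t\xi_t$ is stochastically dominated by $\sum|\alpha_t|\xi_t'$, where the $\xi_t'$ are independent. In rounds of the first kind $\Pr(\xi_t'=\pm1)=r(z_1)\pm\rho c$, and in the others $\xi'_t$ has the law of $\xi_t$.

The sign of $\sum|\alpha_t|\xi'_t$ is a test between the law of $\xi'$ and the law of $-\xi'$. Hence $\Pr(\sum|\alpha_t|\xi_t'\le0)$ is at least the error of the best test. That test takes the sign of the plain sum over the rounds of the first kind, and its error is smallest when there are $n_0$ of them. Since $r(z_1)\to1/2$, the central limit theorem shows that this error tends to $\Phi(-2c\sqrt\Gamma)$. ■
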